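# WHICH MINIMIZERS AND STATIONARY POINTS OF THE IMPLICIT LAGRANGIAN SOLVE A P₀ COMPLEMENTARITY PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei and Kanzow proved that a stationary point of the implicit Lagrangian solves a smooth nonlinear complementarity problem exactly when the Jacobian satisfies a regularity condition. That condition can fail even for $P$-functions. We give criteria that require no nonsingularity of the Jacobian. For a merely continuous function, a derivative-free sign condition characterizes the local minimizers that are solutions; for $P$-functions, all of them are. For a continuous $P_0$-function, a sublevel set with a bounded component is connected and contains a solution, so a strict local minimizer is the unique solution. Among continuously differentiable functions, the $P_0$-functions are exactly those for which this property of sublevel sets survives all shifts and Tikhonov regularizations. For these functions, an isolated stationary point is a solution if and only if its topological index is nonzero. For feasible continuous $P_0$ problems satisfying a boundedness condition, which holds for $P_*$-functions and for row sufficient linear problems, all strict sublevel sets at positive levels are contractible. We also prove counterparts for the bound constrained reformulation.

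**Key words:** Nonlinear complementarity problems, implicit Lagrangian, local minima, stationary points, $P_0$-functions, degree theory.

## 1 Introduction

Given a continuous function $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP(F) asks for a vector $x$ with

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad\forall i\in I:=\{1,\dots,n\}.$$

Fix $\alpha>1$. The *implicit Lagrangian* of Mangasarian and Solodov [13] is $M(x):=\sum_{i\in I}\varphi(x_i,F_i(x))$, where

$$\varphi(a,b):=ab+\frac1{2\alpha}\left(\max{}^2\{0,a-\alpha b\}-a^2+\max{}^2\{0,b-\alpha a\}-b^2\right).$$

The function $\varphi$ is continuously differentiable and nonnegative, and it vanishes exactly when $\min\{a,b\}=0$. The solutions of NCP(F) are therefore the zeros of $M$, and they can be sought through either of the problems

$$\min_{x\in\mathbb R^n}M(x),\tag{1}$$

$$\min_{x\ge0}M(x).\tag{2}$$

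For smooth $F$, Yamashita and Fukushima [18] showed that a stationary point of $M$ is a solution if the Jacobian there is positive definite. Jiang [8] needed only a $P$-matrix. Facchinei and Kanzow [3, Theorems 3.3 and 4.3] then found a necessary and sufficient condition, called *regularity*, for both (1) and (2). Criteria of this kind have since been given for $H$-differentiable functions [17], and for the D-gap function of a variational inequality with smooth [4, Section 10.3] or locally Lipschitz data [10, 11]. For monotone problems, Solodov and Tseng [16] avoid unwanted stationary points by changing the parameters of the merit function.

All these criteria are of first order. To see what they leave open, let $A$ be a $P$-matrix, let $e$ be the vector of ones, and put

$$F(x)=Ah(x)-e,\qquad h_i(x)=(x_i-1)^3.\tag{3}$$

The scalar case appears in [18]. This $F$ is a $P$-function, yet $x=e$ is stationary and is not a solution. The criteria above do not say whether such a point can be a local minimizer. Nor do they say whether a barrier can separate it from the solutions.

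We address both questions for every fixed $\alpha>1$, without assuming monotonicity.

* For any continuous $F$, a local minimizer is a solution if and only if it satisfies a derivative-free sign condition. The condition holds at every point if $F$ is a $P$-function (Theorem 3.3 and Corollary 3.4).
* For a continuous $P_0$-function, every bounded component of a sublevel set contains a solution (Theorem 3.6). For continuously differentiable $F$, this holds for all shifts and regularizations of $F$ only if $F$ is a $P_0$-function (Theorem 3.7).
* For a continuously differentiable $P_0$-function, an isolated stationary point has index 1 if it is a solution and index 0 otherwise (Theorem 3.8).
* For feasible continuous $P_0$ problems satisfying the boundedness condition of Definition 4.1, the sets $\{M<c\}$, $c>0$, are contractible (Theorem 4.4).

To our knowledge these results are new for the implicit Lagrangian. They rest on the observation that a signed square root of $\varphi$ is nondecreasing in both arguments. This makes available the degree theory for $P_0$-equations developed by Gowda and Sznajder [5], Gowda and Tawhid [6], and Ravindran and Gowda [15] for other reformulations.

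Section 2 contains definitions and basic lemmas. Section 3 studies minimizers and stationary points of (1), and Section 4 studies sublevel sets that may be unbounded. Section 5 treats (2). Section 6 discusses the limits of the results.

Our notation is as follows. Inequalities and minima between vectors are componentwise. We put $x_+:=\max\{x,0\}$ and $x_-:=\min\{x,0\}$, so that $x=x_++x_-$. The closed Euclidean ball is $B(x,\rho)$. The principal submatrix of $A$ indexed by $J$ is $A_{JJ}$, and the empty determinant equals 1. Degree means Brouwer degree [4, Section 2.1].

## 2 Preliminaries

For two points $x,x'$ write $\pi_i:=(x_i-x_i')(F_i(x)-F_i(x'))$.

**Definition 2.1** *On a set $X\subseteq\mathbb R^n$, the function $F$ is*

*(a) a $P_0$-function if for all $x\ne x'$ in $X$ there is an $i$ with $x_i\ne x_i'$ and $\pi_i\ge0$;*

*(b) a $P$-function if for all $x\ne x'$ in $X$ there is an $i$ with $\pi_i>0$;*

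*(c) a uniform $P$-function if there is $\mu>0$ with $\max_i\pi_i\ge\mu\|x-x'\|^2$ for all $x,x'\in X$;*

*(d) a $P_*$-function if there is $\gamma\ge1$ with $\gamma\sum_i(\pi_i)_++\sum_i(\pi_i)_-\ge0$ for all $x,x'\in X$.*

Each of (b), (c) and (d) implies (a). Monotonicity is the case $\gamma=1$ of (d). Every $P$-function is injective.

A matrix $A$ is a *$P$-matrix* (*$P_0$-matrix*) if its principal minors are positive (nonnegative). It is an *$R_0$-matrix* if $\min\{d,Ad\}=0$ implies $d=0$. It is *row sufficient* if $z_i[A^Tz]_i\le0$ for all $i$ implies $z_i[A^Tz]_i=0$ for all $i$. We use the following known results.

**Proposition 2.2**

*(a) [14] A continuously differentiable function on $\mathbb R^n$, or on the open positive orthant, is a $P_0$-function if and only if all its Jacobians are $P_0$-matrices.*

*(b) [8], [3, Proposition 3.4 and Corollary 4.4] Let $F$ be continuously differentiable. A stationary point of (1), or a KKT-point of (2), at which $F'$ is a $P$-matrix solves NCP(F).*

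*(c) [1, Sections 3.4 and 3.5] Adding a positive multiple of the identity to a $P_0$-matrix gives a $P$-matrix. A row sufficient matrix is a $P_0$-matrix, and every feasible linear complementarity problem with such a matrix is solvable.*

Now define

$$\psi(a,b):=\operatorname{sign}(\min\{a,b\})\sqrt{\varphi(a,b)},\qquad \Psi_i(x):=\psi(x_i,F_i(x)).$$

Both functions are continuous, and $M=\|\Psi\|^2$. Part (c) of the next lemma is due to Luo, Mangasarian, Ren and Solodov [12].

**Lemma 2.3** *Let $m:=\min\{a,b\}$.*

*(a) Both partial derivatives of $\varphi$ at $(a,b)$ are nonnegative if $m\ge0$ and nonpositive if $m\le0$. Their sum has the sign of $m$.*

*(b) If $a\le a'$ and $b\le b'$, then $\psi(a,b)\le\psi(a',b')$. The inequality is strict if $a<a'$ and $b<b'$.*

*(c) $(1-1/\alpha)m^2\le\varphi(a,b)\le(\alpha-1)m^2$.*

**Proof.** Put $\kappa:=\alpha-1/\alpha$. Expanding the definition of $\varphi$ gives the following table.

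| Region | Inequalities | $\varphi$ | $\nabla\varphi$ |
|---|---|---|---|
| 1 | $a\ge\alpha b,\ b\le\alpha a$ | $\kappa b^2/2$ | $(0,\kappa b)$ |
| 2 | $a\le\alpha b,\ b\ge\alpha a$ | $\kappa a^2/2$ | $(\kappa a,0)$ |
| 3 | $a\le\alpha b,\ b\le\alpha a$ | $ab-(a^2+b^2)/(2\alpha)$ | $(b-a/\alpha,\ a-b/\alpha)$ |
| 4 | $a\ge\alpha b,\ b\ge\alpha a$ | $\alpha(a^2+b^2)/2-ab$ | $(\alpha a-b,\ \alpha b-a)$ |

We have $m=b$ in Region 1 and $m=a$ in Region 2. Except at the origin, $a$ and $b$ are positive in Region 3 and negative in Region 4. Part (a) can now be read from the table.

For (b), note that the minimum of the two coordinates is nondecreasing along the segment from $(a,b)$ to $(a',b')$. If its signs at the two ends differ, then $\psi(a,b)<\psi(a',b')$. If it vanishes at both ends, then so does $\psi$, and $a<a'$, $b<b'$ cannot both hold. Otherwise it has a constant nonzero sign on the segment, and (b) follows by integrating (a).

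For (c), assume by symmetry that $b=m$. By (b), $\psi(m,m)\le\psi(a,m)\le\psi(a',m)$ for large $a'$, and these three numbers have the same sign. The square of the first is $(1-1/\alpha)m^2$ or $(\alpha-1)m^2$. The square of the last is $\kappa m^2/2$, and $1-1/\alpha\le\kappa/2\le\alpha-1$. □

**Lemma 2.4** *If $\pi_i>0$, then $(x_i-x_i')(\Psi_i(x)-\Psi_i(x'))>0$. If $F$ is a $P_0$-function or a $P$-function on $X$, then so is $\Psi$.*

**Proof.** Suppose $x_i>x_i'$. Then $\pi_i\ge0$ means $F_i(x)\ge F_i(x')$, and $\pi_i>0$ means $F_i(x)>F_i(x')$. Apply Lemma 2.3(b). The case $x_i<x_i'$ is symmetric. □

The last lemma is a version of results in [5, 15]. We include its short proof.

**Lemma 2.5** *Let $\Theta$ be a continuous $P_0$-function on $\mathbb R^n$, and let $\Omega$ be bounded and open. Let $Y$ be a connected set that meets $\Theta(\Omega)$ but not $\Theta(\partial\Omega)$. Then, for every $y\in Y$, the set $\Theta^{-1}(y)$ is nonempty and contained in $\Omega$.*

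**Proof.** Let $\Theta(z)\in Y$, so that $z\notin\partial\Omega$. The homotopy

$$(1-t)(\Theta(x)-\Theta(z))+t(x-z),\qquad0\le t\le1,$$

has no zero on $\partial\Omega$. This is clear for $t=0$ and $t=1$, and it follows from the $P_0$ property for $0<t<1$. Hence $\deg(\Theta,\Omega,\Theta(z))$ is 1 if $z\in\Omega$ and 0 otherwise.

The degree is constant on $Y$. Since $Y$ meets $\Theta(\Omega)$, this constant is 1. So every $y\in Y$ has a preimage, and no preimage lies outside $\Omega$. □

## 3 Unconstrained Minimizers and Stationary Points

As in [3], we partition the indices by signs. We use the signs of $\Psi_i(x)$, which are those of $\min\{x_i,F_i(x)\}$, in place of the signs of $\partial\varphi/\partial b$:

$$\mathcal C:=\{i\mid\Psi_i(x)=0\},\qquad\mathcal P:=\{i\mid\Psi_i(x)>0\},\qquad\mathcal N:=\{i\mid\Psi_i(x)<0\}.$$

The point $x$ belongs to the box

$$Q(x):=\{z\mid z_{\mathcal C}\ge0,\ z_{\mathcal P}\le x_{\mathcal P},\ z_{\mathcal N}\ge x_{\mathcal N}\}.$$

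**Definition 3.1** *A point $x$ is* sign regular *if $\mathcal P\cup\mathcal N=\emptyset$, or if there are arbitrarily small $\rho>0$ such that*

$$\max_{i\in I}\,(z_i-x_i)(\Psi_i(z)-\Psi_i(x))>0\qquad\text{for all }z\in Q(x)\text{ with }\|z-x\|=\rho.\tag{4}$$

By Lemma 2.4, it suffices to check (4) with $F$ in place of $\Psi$. No lower bound on the size of the maximum is required.

**Lemma 3.2** *Let $x^*$ be sign regular and not a solution, and let $F$ be continuous on a neighborhood of $x^*$ in $Q(x^*)$. Then $Q(x^*)$ contains points $x$ arbitrarily close to $x^*$ with $M(x)<M(x^*)$.*

**Proof.** Put $y:=\Psi(x^*)\ne0$ and $Q:=Q(x^*)$. Let $B:=B(x^*,\rho)$, with $\rho$ as in (4). Take $\rho$ so small that $F$ is continuous on $Q\cap B$ and that $\Psi_i$ has the sign of $y_i$ there for all $i\in\mathcal P\cup\mathcal N$.

The projection $\Pi$ onto $Q$ maps $B$ into $Q\cap B$. For a continuous $H:Q\cap B\to\mathbb R^n$, define

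$$R_H(x):=x-\Pi\big(\Pi(x)-H(\Pi(x))\big),\qquad x\in B.$$

Since $Q$ is a box, the zeros of $R_H$ are the points $x\in Q\cap B$ with

$$(z_i-x_i)H_i(x)\ge0\qquad\forall z\in Q,\ \forall i\in I.\tag{5}$$

Consider $H^t(x):=(1-t)(\Psi(x)-y)+t(x-x^*)$ for $t\in[0,1]$. Taking $z=x^*$ in (5) shows that a zero of $R_{H^t}$ satisfies $(x_i-x_i^*)H_i^t(x)\le0$ for all $i$. By (4), no such point lies on $\partial B$. Since $R_{H^1}(x)=x-x^*$, the map $R_{H^0}$ has degree 1 on the interior of $B$.

The degree is stable under small perturbations. Hence, for small $s\in(0,1)$, some $x\in Q\cap B$ satisfies (5) with $H=\Psi-(1-s)y$. We examine the three kinds of indices.

* If $i\in\mathcal P$, we may take $z_i<x_i$ in (5). Thus $0<\Psi_i(x)\le(1-s)y_i$.
* If $i\in\mathcal N$, we may take $z_i>x_i$. Thus $(1-s)y_i\le\Psi_i(x)<0$.
* If $i\in\mathcal C$, then (5) gives $\Psi_i(x)\ge0$, with equality if $x_i>0$. If $x_i=0$, then $\Psi_i(x)\le0$ by the definition of $\psi$. So $\Psi_i(x)=0$ in either case.

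Therefore $M(x)\le(1-s)^2M(x^*)<M(x^*)$. Since $\rho$ can be arbitrarily small, the lemma follows. □

This gives the first main result.

**Theorem 3.3** *Let $F$ be continuous and let $x^*$ be a local minimizer of $M$. Then $x^*$ solves NCP(F) if and only if it is sign regular.*

**Proof.** At a solution, $\mathcal P\cup\mathcal N=\emptyset$. The converse follows from Lemma 3.2. □

As with regularity in [3], the substance lies in sufficiency.

**Corollary 3.4** *Let $F$ be continuous and let $x^*$ be a local minimizer of $M$. If $F$ is a $P$-function on some neighborhood of $x^*$, then $x^*$ solves NCP(F).*

**Proof.** By Lemma 2.4, (4) holds for all small $\rho$. □

In particular, every local minimizer for (3) is a solution, although $e$ is a nonregular stationary point. The conclusion persists if the cubes in (3) are replaced by cube roots, in which case $F$ is not locally Lipschitz.

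For $P_0$-functions, local minimizers need not be solutions. If $n=1$ and $F\equiv1$, then $M$ is constant and positive on $[\alpha,\infty)$. We show next that the $P_0$ property nevertheless excludes every enclosed basin that has no solution.

**Definition 3.5** *A* trap *is a bounded connected component of a sublevel set $\{x\mid M(x)\le c\}$ that contains no solution of NCP(F).*

**Theorem 3.6** *Let $F$ be a continuous $P_0$-function on $\mathbb R^n$. If a sublevel set $L=\{x\mid M(x)\le c\}$ has a bounded component, then $L$ is compact and connected and contains a solution. In particular, $M$ has no trap, and a point is a strict local minimizer of $M$ if and only if it is the unique solution of NCP(F).*

**Proof.** Let $\Gamma$ be a bounded component of $L$, and let $U$ be any bounded open neighborhood of $\Gamma$. Components and quasicomponents coincide in the compact set $L\cap\overline U$. So $\Gamma$ lies in a relatively open and closed subset $Z$ of $L\cap\overline U$ that misses $\partial U$. A sufficiently small open neighborhood $\Omega$ of $Z$ then satisfies

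$$\Gamma\subseteq\Omega\subseteq U,\qquad\partial\Omega\cap L=\emptyset.$$

Since $L=\Psi^{-1}(B(0,\sqrt c))$, Lemma 2.5 applies with $\Theta=\Psi$ and $Y=B(0,\sqrt c)$. It shows that $\Psi$ has a zero and that $L\subseteq\Omega\subseteq U$. As $U$ was arbitrary, $L=\Gamma$.

If $x^*$ is a strict local minimizer, then $\{x^*\}$ is a component of the sublevel set at level $M(x^*)$. That set is therefore $\{x^*\}$, and $x^*$ is the unique solution. The converse is immediate. □

For $c=0$, the connectedness statement is a known result about solution sets [2, 5]. The next theorem shows that the $P_0$ assumption is sharp.

**Theorem 3.7** *Let $F$ be continuously differentiable on $\mathbb R^n$, and consider the functions*

$$G(x)=F(x+p)+\varepsilon x+q,\qquad p,q\in\mathbb R^n.\tag{6}$$

*The following statements are equivalent.*

*(a) $F$ is a $P_0$-function.*

*(b) For all $\varepsilon\ge0$ and all $p,q$, the implicit Lagrangian of $G$ has no trap.*

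*(c) For all $\varepsilon>0$ and all $p,q$, every local minimizer of the implicit Lagrangian of $G$ solves NCP(G).*

**Proof.** Under (a), $G$ is a $P_0$-function, and it is a $P$-function if $\varepsilon>0$. Theorem 3.6 and Corollary 3.4 give (b) and (c).

Suppose (a) fails. By Proposition 2.2(a), some $F'(\hat x)$ has a negative principal minor. Put $F^\varepsilon(x):=F(x)+\varepsilon x$ and $A:=(F^\varepsilon)'(\hat x)$. The principal minors of $A$ are monic polynomials in $\varepsilon$. For small $\varepsilon>0$ they are thus all nonzero, and one is negative. Starting from the empty set and adding one index at a time, we find $J$ and $J'=J\cup\{j\}$ with

$$\det A_{JJ}>0>\det A_{J'J'}.$$

Let $\bar x$ and $\bar w$ be the indicator vectors of $J$ and $I\setminus J'$, and let $e^j$ be the $j$th unit vector. For $\delta\ge0$, the function

$$G^\delta(x):=F^\varepsilon(x-\bar x+\hat x)-F^\varepsilon(\hat x)+\bar w-\delta e^j$$

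has the form (6). Denote its implicit Lagrangian by $M^\delta$.

On a small ball $B$ about $\bar x$, we have $x_J>0$ and $G^\delta_i(x)=G_i^0(x)>0$ for $i\notin J'$. So a solution of NCP($G^\delta$) in $B$ must satisfy

$$G^0_J(x)=0,\qquad x_i=0\quad(i\notin J').$$

By the implicit function theorem, if $B$ is small, these equations confine $x$ to a smooth curve through $\bar x$ parametrized by $t=x_j$. Let $g(t)$ be the value of $G_j^0$ on this curve. Then $g(0)=0$, and the Schur complement formula gives

$$g'(0)=\det A_{J'J'}/\det A_{JJ}<0.$$

Shrink $B$ so that $g(t)<0$ at all points of the curve in $B$ with $t>0$. A solution needs $t\ge0$ and $g(t)\ge\delta$. Hence $\bar x$ is the only solution in $B$ for $\delta=0$, and there is none in $B$ for $\delta>0$.

By continuity, for small $\delta>0$,

$$0<c:=\min_BM^\delta\le M^\delta(\bar x)<\min_{\partial B}M^\delta.$$

A minimizer of $M^\delta$ over $B$ is thus a local minimizer that is not a solution. Its component in $\{M^\delta\le c\}$ stays inside $B$ and is a trap. So (b) and (c) both fail. □

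We turn to stationary points that are not assumed to be minimizers. A stationary point $x^*$ is called *stable* if for every $\rho>0$ there is $\eta>0$ with the following property: whenever $G$ is continuously differentiable and $\|G-F\|+\|G'-F'\|\le\eta$ on $B(x^*,\rho)$, the implicit Lagrangian of $G$ has a stationary point in that ball. The *index* of an isolated stationary point is the degree of $\nabla M$ at 0 on a small open ball about it.

**Theorem 3.8** *Let $F$ be a continuously differentiable $P_0$-function on $\mathbb R^n$, and let $x^*$ be a stationary point of $M$.*

*(a) The point $x^*$ is stable if and only if it is the unique solution of NCP(F).*

*(b) If $x^*$ is an isolated stationary point, then exactly one of two cases occurs. Either $x^*$ is the unique solution and has index 1, or it is neither a solution nor a local minimizer and has index 0.*

**Proof.** For $z\in\mathbb R^n$ and $t\in[0,1]$, let $M^{t,z}$ be the implicit Lagrangian of

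$$F^{t,z}(x):=(1-t)F(x)+t\,(F(z)+x-z).$$

For $t>0$ this is a $P$-function, and its Jacobians are $P$-matrices by Proposition 2.2(a),(c). Hence every stationary point of $M^{t,z}$ is a zero of $M^{t,z}$, by Proposition 2.2(b). There is at most one such zero, by Lemma 2.4. This has two consequences.

(i) If $z$ solves NCP(F), then $z$ is the only stationary point of $M^{t,z}$ for $t>0$.

(ii) If $M>0$ on a closed ball, then for small $t>0$ the function $M^{t,x^*}$ is positive on that ball, and so has no stationary point in it.

(a) If $x^*$ is stable, then it is a solution by (ii), and no other solution exists by (i). Conversely, let $x^*$ be the unique solution. Then $M(x^*)$ is smaller than the minimum of $M$ on any sphere about $x^*$. This strict inequality survives small perturbations of $F$. The perturbed implicit Lagrangian therefore has a local minimizer inside the sphere.

(b) An isolated stationary point that is a local minimizer is a strict one, since nearby points with the same value would also be stationary. By Theorem 3.6, $x^*$ is therefore either the unique solution, or neither a local minimizer nor a solution. In the second case, (ii) and the stability of the degree give index 0.

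In the first case, (i) shows that the homotopy $\nabla M^{t,x^*}$, $0\le t\le1$, has no zero on a small sphere about $x^*$. At $t=1$ we have

$$\min\{x_i,F_i^{1,x^*}(x)\}=x_i-x_i^*,$$

and $[\nabla M^{1,x^*}(x)]_i$ is the sum of the partial derivatives of $\varphi$ at $(x_i,F^{1,x^*}_i(x))$. By Lemma 2.3(a), it has the sign of $x_i-x_i^*$. A linear homotopy to $x-x^*$ now shows that the index is 1. □

For example, under the assumptions of Theorem 3.8, a stationary point at which $M$ has a nonsingular Hessian is isolated and has index $\pm1$. It is therefore the unique solution.

## 4 Unbounded Sublevel Sets

Theorem 3.6 leaves open whether a barrier can separate the solutions from an unbounded component of a sublevel set. This can happen. Let

$$F(x)=\big(x_1,\ \tanh x_2+3x_1(x_1-2)\big)^T.\tag{7}$$

This is a $P$-function, all its Jacobians are $P$-matrices, and $0$ is the solution. We have $M(2,0)=4(1-1/\alpha)$. On the line $x_1=1$ we have $F_2<-2$, so Lemma 2.3(c) gives $M\ge5(1-1/\alpha)$ there. Hence $\{M<5(1-1/\alpha)\}$ is disconnected.

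We exclude this behavior by the following condition. It is modeled on the properness and strict feasibility conditions used for continuation methods [9, 19].

**Definition 4.1** *Let $X=\mathbb R^n$ or $X=\mathbb R^n_+$. The function $F$ has* property (S) *on $X$ if, for all $\hat x\in X$ and $0<\delta\le C$, the set*

$$E(\hat x,\delta,C):=\{x\in X\mid -Ce\le\min\{x-\hat x,\ F(x)-F(\hat x)\}\le-\delta e\}$$

*is bounded.*

This property does not make the solution set or the sublevel sets bounded, as $F\equiv0$ shows.

**Proposition 4.2** *Property (S) holds on $X$ in each of the following cases:*

*(a) $F$ is a $P_*$-function or a uniform $P$-function on $X$;*

*(b) $F(x)=Ax+q$, where $A$ is row sufficient or an $R_0$-matrix.*

**Proof.** (a) Let $x\in E(\hat x,\delta,C)$, and form the products $\pi_i$ for $x$ and $\hat x$. One factor of $\pi_i$ lies in $[-C,-\delta]$ and the other is at least $-C$. Hence $\pi_i\le C^2$, which settles the uniform $P$ case.

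If $x_i>\hat x_i$, then $F_i(x)-F_i(\hat x)\le-\delta$. In the $P_*$ case this gives

$$\delta(x_i-\hat x_i)\le-\pi_i\le\gamma nC^2.$$

Together with $x\ge\hat x-Ce$, this bounds $x$.

(b) It suffices to treat $X=\mathbb R^n$, and after a translation we may take $\hat x=0$. The set $E(0,\delta,C)$ is a finite union of polyhedra, on each of which $\min\{x,Ax\}$ is linear and bounded. If the set is unbounded, it therefore contains a ray $x(t)=x^0+td$, $t\ge0$, $d\ne0$, on which $\min\{x(t),Ax(t)\}$ equals a constant vector $m<0$. Dividing by $t$ and letting $t\to\infty$ gives $\min\{d,Ad\}=0$. This is impossible for an $R_0$-matrix.

Let $A$ be row sufficient. Put $J:=\{i\mid d_i=[Ad]_i=0\}$, and let $D$ be the diagonal matrix with entries 1 on $J$ and 0 elsewhere. Define $m_i':=m_i$ on $J$ and $m_i':=m_i/2$ off $J$.

For $\varepsilon>0$ the matrix $A+\varepsilon D$ is row sufficient. Indeed, if $z_i[A^Tz]_i+\varepsilon D_{ii}z_i^2\le0$ for all $i$, then all the first terms vanish by row sufficiency of $A$, and hence so do the second terms. The linear complementarity problem

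$$\min\{x'-m',\ Ax'+\varepsilon D(x'-x^0)-m'\}=0$$

has the feasible point $x'=0$ when $\varepsilon$ is small. By Proposition 2.2(c), it then has a solution $x'$. Form the products $\pi_i$ for $x(t)$ and $x'$, with $t$ large.

* If $d_i>0$, then $x_i(t)>x_i'$ and $[Ax(t)]_i=m_i<m_i'\le[Ax']_i$. So $\pi_i<0$.
* If $[Ad]_i>0$, then $[Ax(t)]_i>[Ax']_i$ and $x_i(t)=m_i<m_i'\le x_i'$. So $\pi_i<0$.
* If $i\in J$, then $x_i(t)=x_i^0$. The pairs $(x_i^0,[Ax(t)]_i)$ and $(x_i',[Ax']_i+\varepsilon(x_i'-x_i^0))$ have the same minimum, so neither exceeds the other in both coordinates. Hence $\pi_i\le-\varepsilon(x_i(t)-x_i')^2$.

Thus $x(t)\ne x'$, and $\pi_i<0$ whenever $x_i(t)\ne x_i'$. This contradicts the $P_0$ property of $A$. □

The range of $\Psi$ need not be convex. The next lemma provides a substitute: after a uniformly small perturbation, the range is closed under decreasing coordinates.

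**Lemma 4.3** *Let $F$ be a continuous $P_0$-function with property (S) on $\mathbb R^n$. Let $z\in\mathbb R^n$ and $\varepsilon>0$, and put*

$$\Theta_i(x):=\Psi_i(x)+\varepsilon\tanh(x_i-z_i).$$

*Then $\Theta$ is a homeomorphism of $\mathbb R^n$ onto an open set $W$, and $y\le\hat y\in W$ implies $y\in W$. If $F$ is a $P$-function, the same holds for $\varepsilon=0$.*

**Proof.** By Lemma 2.4, $\Theta$ is a $P$-function and hence injective. The first assertion follows from invariance of domain.

Let $\hat y=\Theta(\hat x)$ and $O:=\{y\mid y<\hat y\}$. The set $W\cap O$ is open and nonempty. We show that it is closed in $O$.

Suppose $\Theta(x^k)\to y\in O$. Then $\Psi(x^k)$ is bounded, so $x^k$ and $F(x^k)$ are bounded below by Lemma 2.3(c). The functions $\chi_i(a,b):=\psi(a,b)+\varepsilon\tanh(a-z_i)$ are continuous and nondecreasing in both arguments. Choose $\delta>0$ with

$$\chi_i(\hat x_i-\delta,F_i(\hat x)-\delta)>y_i\qquad\forall i\in I.$$

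For large $k$ and every $i$, the inequalities $x_i^k\ge\hat x_i-\delta$ and $F_i(x^k)\ge F_i(\hat x)-\delta$ cannot both hold. Hence $x^k\in E(\hat x,\delta,C)$ for some $C$ independent of $k$. By (S), a subsequence converges, and so $y\in W$.

Since $O$ is connected, $O\subseteq W$. Finally, $\hat y+\eta e\in W$ for small $\eta>0$. Applying the result to that point covers all $y\le\hat y$. □

Recall that NCP(F) is *feasible* if some $z\ge0$ has $F(z)\ge0$.

**Theorem 4.4** *Let $F$ be a continuous $P_0$-function with property (S) on $\mathbb R^n$, and let NCP(F) be feasible.*

*(a) For every $c>0$, the set $\{x\mid M(x)<c\}$ is nonempty and contractible.*

*(b) If $F$ is also a $P$-function, then NCP(F) has a unique solution. Every other point is joined to it by a path along which $M$ strictly decreases.*

**Proof.** Apply Lemma 4.3 with a feasible point $z$. Since $\Theta(z)=\Psi(z)\ge0$, the set $W$ contains every $y\le0$. Define

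$$h(y,t):=\begin{cases}y_-+(1-2t)y_+,&0\le t\le1/2,\\(2-2t)y_-,&1/2\le t\le1.\end{cases}$$

We have $h(y,t)\le y$ on the first interval and $h(y,t)\le0$ on the second. So $h(y,t)\in W$ whenever $y\in W$. Also $\|h(y,t)\|$ is nonincreasing in $t$. Thus $h$ contracts $\{y\in W\mid\|y\|<\rho\}$ to $0$ within itself. It follows that $\{x\mid\|\Theta(x)\|<\rho\}$ is nonempty and contractible for every $\rho>0$.

(a) Put $U:=\{M<c\}=\{\|\Psi\|<\sqrt c\}$. We have $\|\Theta-\Psi\|\le\varepsilon\sqrt n$ on all of $\mathbb R^n$. Hence, for small $\varepsilon>0$,

$$\{\|\Psi\|<\sqrt c-2\varepsilon\sqrt n\}\ \subseteq\ \{\|\Theta\|<\sqrt c-\varepsilon\sqrt n\}\ \subseteq\ U.$$

So $U$ is nonempty, and each compact subset of $U$ lies in a contractible subset of $U$. Therefore $U$ is path connected and all its homotopy groups vanish. An open subset of $\mathbb R^n$ has the homotopy type of a CW complex. By Whitehead's theorem [7, Theorem 4.5], a connected CW complex with trivial homotopy groups is contractible.

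(b) Take $\varepsilon=0$. The unique solution is $\Psi^{-1}(0)$. The path $t\mapsto\Psi^{-1}(h(\Psi(x),t))$ joins $x$ to it. On each of the two intervals, either the path is constant or $M$ strictly decreases along it. Omit a constant part if there is one. □

Under the assumptions of (a), every point $x^*$, stationary or not, can be joined to any solution by a path on which $M<M(x^*)+\eta$, however small $\eta>0$ is.

## 5 Bound Constrained Reformulation

In this section $F$ need only be defined on $\mathbb R^n_+$. If $x^*\ge0$, then $x^*_{\mathcal P}>0$, so the points of $Q(x^*)$ near $x^*$ are nonnegative. Definition 3.1 therefore still makes sense, and it characterizes solutions for (2) as well.

**Theorem 5.1** *Let $F$ be continuous on $\mathbb R^n_+$, and let $x^*$ be a local minimizer of (2). Then $x^*$ solves NCP(F) if and only if it is sign regular. In particular, $x^*$ is a solution if $F$ is a $P$-function on $\mathbb R^n_+$.*

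**Proof.** A solution is sign regular. If $x^*$ is sign regular and not a solution, Lemma 3.2 gives nonnegative points arbitrarily near $x^*$ with smaller values of $M$, a contradiction. The last assertion follows from Lemma 2.4. □

To transfer the results on sublevel sets, we use the normal map (see [4])

$$\tilde F(x):=F(x_+)+x_-,\qquad x\in\mathbb R^n.$$

Its implicit Lagrangian $\tilde M$ agrees with $M$ on $\mathbb R^n_+$, and NCP($\tilde F$) has the same solutions as NCP(F).

**Lemma 5.2** *Let $F$ be a continuous $P_0$-function on $\mathbb R^n_+$. Then $\tilde F$ is a continuous $P_0$-function on $\mathbb R^n$, and $M(x_+)\le\tilde M(x)$ for all $x$. If $F$ has property (S) on $\mathbb R^n_+$, then $\tilde F$ has it on $\mathbb R^n$.*

**Proof.** Let $x\ne x'$. If $x_+=x'_+$, then $\tilde F(x)-\tilde F(x')=x-x'$, and the $P_0$ inequality holds. Otherwise, after possibly exchanging the points, some $i$ has $(x_+)_i>(x'_+)_i$ and $F_i(x_+)\ge F_i(x'_+)$. Then $x_i>0$, $x_i>x_i'$ and $\tilde F_i(x)\ge\tilde F_i(x')$. So $\tilde F$ is a $P_0$-function.

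The $i$th terms of $\tilde M(x)$ and $M(x_+)$ agree if $x_i\ge0$. If $x_i<0$, Lemma 2.3(b) gives

$$\psi(x_i,F_i(x_+)+x_i)\le\psi(0,F_i(x_+))\le0.$$

Hence $M(x_+)\le\tilde M(x)$.

Finally, let $x$ range over the set $E(\hat x,\delta,C)$ formed with $\tilde F$. Then $x_-$ is bounded, and $F(x_+)\ge\tilde F(x)$ is bounded below. Choose $0<\eta\le\delta/2$ so that $z:=\hat x_++\eta e$ satisfies $F(z)\ge F(\hat x_+)-(\delta/2)e$. If $(x_+)_i\le(\hat x_+)_i$, then $(x_+)_i-z_i\le-\eta$. Otherwise $x_i>\max\{0,\hat x_i\}$, and

$$F_i(x_+)=\tilde F_i(x)\le\tilde F_i(\hat x)-\delta\le F_i(\hat x_+)-\delta\le F_i(z)-\eta.$$

Thus $x_+$ lies in a fixed set $E(z,\eta,C')$ formed with $F$ on $\mathbb R^n_+$. By (S), $x_+$ is bounded, and so is $x$. □

**Theorem 5.3** *Let $F$ be a continuous $P_0$-function on $\mathbb R^n_+$.*

*(a) If $L=\{x\ge0\mid M(x)\le c\}$ has a bounded component, then $L$ is compact and connected and contains a solution. In particular, a strict local minimizer of (2) is the unique solution of NCP(F).*

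*(b) If $F$ has property (S) on $\mathbb R^n_+$ and NCP(F) is feasible, then $\{x\ge0\mid M(x)<c\}$ is nonempty and contractible for every $c>0$.*

**Proof.** (a) By Lemma 5.2, the map $x\mapsto x_+$ retracts $\tilde L:=\{\tilde M\le c\}$ onto $L$. Let $\Gamma$ be a bounded component of $L$, and let $\tilde\Gamma$ be the component of $\tilde L$ containing it. The image of $\tilde\Gamma$ is a connected subset of $L$ containing $\Gamma$, so it equals $\Gamma$. Moreover, $x_-$ is bounded on $\tilde L$ by Lemma 2.3(c). Hence $\tilde\Gamma$ is bounded.

Theorem 3.6 shows that $\tilde L=\tilde\Gamma$ and that a solution exists. Taking images gives $L=\Gamma$. The statement on strict local minimizers follows as in Theorem 3.6.

(b) The set is a retract of $\{\tilde M<c\}$, which is nonempty and contractible by Lemma 5.2 and Theorem 4.4. A retract of a contractible space is contractible. □

Now let $F$ be continuously differentiable on a neighborhood of $\mathbb R^n_+$. The KKT-points of (2) are the zeros of $x\mapsto\min\{x,\nabla M(x)\}$. We define their index using this map in place of $\nabla M$. We define stability as before, with KKT-points in place of stationary points and with balls intersected with $\mathbb R^n_+$.

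**Theorem 5.4** *Let $F$ be continuously differentiable on a neighborhood of $\mathbb R^n_+$ and a $P_0$-function on $\mathbb R^n_+$. Then both parts of Theorem 3.8 hold for the KKT-points and local minimizers of (2).*

**Proof.** By Proposition 2.2(a) and continuity, $F'(x)$ is a $P_0$-matrix for all $x\ge0$. By Proposition 2.2(b), statements (i) and (ii) in the proof of Theorem 3.8 therefore hold for KKT-points. That proof now applies with Theorem 5.3(a) in place of Theorem 3.6.

Only the final degree computation needs checking. We know that $[\nabla M^{1,x^*}(x)]_i$ has the sign of $x_i-x_i^*$. Since $x_i^*\ge0$, so does $\min\{x_i,[\nabla M^{1,x^*}(x)]_i\}$. The degree is again 1. □

## 6 Summary and Discussion

Regularity in the sense of [3] decides whether a stationary point is a solution. Our results describe what can happen when regularity fails or the Jacobian does not exist. For a continuous $P$-function, a point that is not a solution is never a local minimizer. For a continuous $P_0$-function, there are no traps. If in addition (S) holds and the problem is feasible, no barrier of positive height separates a point from the solutions. This last statement covers feasible row sufficient linear problems, for which [3, Proposition 5.1] ties stationary points that are not solutions to singular principal submatrices.

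Theorem 3.3 assumes local minimality, so it does not contain the theorem of [3]. Example (3) shows that stationarity cannot replace this assumption. For linear problems with arbitrary $q$, the two notions lead to the same matrix class.

**Proposition 6.1** *Let $F(x)=Ax+q$. The following statements are equivalent.*

*(a) $A$ is a $P$-matrix.*

*(b) For every $q$, every stationary point of $M$ is a solution.*

*(c) For every $q$, every local minimizer of $M$ is a solution.*

**Proof.** Proposition 2.2(b) shows that (a) implies (b), and (b) clearly implies (c). Suppose (a) fails. If all principal minors of $A$ are nonzero, the construction in Theorem 3.7 works with $\varepsilon=0$ and contradicts (c).

Otherwise, choose $J$ and $v\ne0$ with $A_{JJ}^Tv_J=0$ and $v_K=0$, where $K:=I\setminus J$. Put $w_J:=v_J$ and $x^*_K:=-[A^Tv]_K$. Take $x_J^*$ and $w_K$ so large that $(x_i^*,w_i)$ is interior to Region 1 for $i\in J$ and to Region 2 for $i\in K$. With $q:=w-Ax^*$, we have

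$$M(x)=\tfrac\kappa2\left(\|F_J(x)\|^2+\|x_K\|^2\right)$$

near $x^*$. This function is convex, has zero gradient at $x^*$, and is positive there. So $x^*$ is a local minimizer that is not a solution, and (c) fails. □

Consequently, for every $P_0$-matrix that is not a $P$-matrix, some $q$ produces local minimizers that are not solutions. By Theorem 3.6, none of them is strict.

Example (7) shows that property (S) cannot simply be dropped from Theorem 4.4, although we do not claim that it is necessary. Finally, our results concern the function $M$ rather than a particular algorithm: a gradient method may still stop at a degenerate stationary point such as the one in (3).
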